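# On the Variance Parameter in Bernstein's and Freedman's Inequalities for Rectangular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of rectangular random matrices has two variances, $\sigma^2\ge\tau^2$, and the effective-rank Bernstein inequality uses only the larger one. We show that for bounded independent summands, $\sigma$ can be replaced in the exponent by any number exceeding an explicit mean $M(\sigma,\tau)\le(\sigma+\tau)/2$. The other constants then depend on this choice and on $\sigma/\tau$. An example shows that $M$ is optimal for the expected number of large singular values. For martingales with bounded increments, the best parameter in the tail bound for the norm lies between $M$ and its concave envelope. It equals $M$ if and only if $\sigma=\tau$ or $\sigma/\tau\ge\rho_*$, where $\rho_*\approx6.8$. In the remaining range, martingales have a strictly worse exponent than independent sums.

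**Keywords:** Bernstein's inequality, Freedman's inequality, effective rank, rectangular matrices, lower bounds.

## 1. Introduction

The random matrices that arise in matrix completion, cross-covariance estimation and randomized linear algebra are usually rectangular. A sum $S=\sum_iX_i$ of independent centered matrices of this kind has two variances, $V=\sum_i\mathbb EX_i^*X_i$ and $W=\sum_i\mathbb EX_iX_i^*$. Suppose that $\|V\|\le\sigma^2$, $\|W\|\le\tau^2$ and $\|X_i\|\le U$. After passing to adjoints, we may take $\sigma\ge\tau$.

The Laplace transform method [AW02, Oli10, Tro11, Tro12] bounds the tail of $\|S\|$ with a dimensional prefactor. Following Hsu, Kakade and Zhang [HKZ12], Minsker [Min17] replaced the dimension by an effective rank. The proof of his Corollary 3.1 gives, with an absolute constant $C$,
$$\mathbb P(\|S\|\ge t)\le Cr\exp\Big(-\frac{t^2/2}{\sigma^2+Ut/3}\Big)$$
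whenever $r\ge1$ and $\mathbb E\|S\|_{\rm F}^2\le r\sigma^2$. His martingale inequality, in which the variances are conditional, has the same exponent and a somewhat larger prefactor.

Martinez-Taboada and Ramdas [MR26] recently reduced the constants in these prefactors, leaving the exponent unchanged. The larger variance also governs the sharp noncommutative Khintchine inequality [Buc01]. Bounds with leading term $\sigma+\tau$, or a comparable one, are known under additional structure [HT99] or in terms of additional parameters [BBvH23, BKN+26].

We ask how far the exponent can be improved without such information. That is, how small can $m$ be in
$$\mathbb P\big(\|S\|\ge t,\ \|V\|\le\sigma^2,\ \|W\|\le\tau^2\big)\le Cr\exp\Big(-\frac{t^2/2}{m^2+CUt}\Big),\tag{1.1}$$
if $C$ may depend only on $\sigma/\tau$ and $m/\sigma$? The answer involves the mean $M=M(\sigma,\tau)$ given by $M(\sigma,\sigma)=\sigma$ and, in terms of a parameter $u>0$, by
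$$\frac{\sigma^2-\tau^2}{\sigma^2+\tau^2}=\frac{\sqrt{\sinh^2u-u^2}}{1+\cosh u},\qquad M^2=\frac{\sigma^2+\tau^2}2\cdot\frac{u+\sinh u}{u(1+\cosh u)}.\tag{1.2}$$
For instance, $M^2\approx0.39\,\sigma^2$ when $\sigma=2\tau$, and $M^2\sim\sigma^2/(4\log(\sigma/\tau))$ as $\sigma/\tau\to\infty$. Let $\overline M$ be the concave envelope of $M$. We prove the following.

1. For independent summands, (1.1) holds for every $m>M$. It even bounds the expected number of singular values above $t\ge\sigma$, and in that form it fails for every $m<M$.
2. For martingales, (1.1) holds for every $m>\overline M$ and fails for every $m<M$. The two numbers coincide when $\sigma=\tau$ or $\sigma/\tau\ge\rho_*\approx6.8$, so there the optimal exponent is known exactly.
3. When $1<\sigma/\tau<\rho_*$, (1.1) fails for martingales for some $m>M$. Thus the rectangular Bernstein and Freedman inequalities have different optimal exponents, in contrast with the self-adjoint case.

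Two values are left undetermined. For the norm of an independent sum, the best $m$ lies between $\tau$ (by the scalar case) and $M$. For martingales with $1<\sigma/\tau<\rho_*$, it lies in $(M,\overline M]$, and numerically $\overline M<1.02\,M$.

Section 2 sets up notation and tools. The upper bounds are proved in Section 3, and the examples are constructed in Section 4. The calculus concerning $M$ is in the appendix.

## 2. Preliminaries

### 2.1. Definitions and notation

We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}A^*B$, and $|A|=(A^*A)^{1/2}$. The number of singular values of $A$ that are at least $t$ is $N(A,t)$.

Throughout, $X_1,\dots,X_n\in\mathbb C^{d_1\times d_2}$ are martingale differences for a filtration $(\mathcal F_i)$ with $\mathcal F_0$ trivial, and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. Set $S=\sum_iX_i$ and
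$$V=\sum_i\mathbb E_{i-1}X_i^*X_i,\quad W=\sum_i\mathbb E_{i-1}X_iX_i^*,\quad \widehat V=\sum_iX_i^*X_i,\quad\widehat W=\sum_iX_iX_i^*.$$
All four matrices have expected trace $\mathbb E\|S\|_{\rm F}^2$. Our standing assumptions are
$$\sigma\ge\tau>0,\qquad\|X_i\|\le U\ \text{a.s.},\qquad\mathbb E\|S\|_{\rm F}^2\le r\sigma^2,\qquad r\ge1.\tag{2.1}$$
For independent summands with $\sigma^2=\|V\|$ and $\tau^2=\|W\|$, one can take for $r$ the smaller of the effective ranks $\operatorname{tr}V/\|V\|$ and $\operatorname{tr}W/\|W\|$. Their quotient is $\sigma^2/\tau^2$.

Let $L(\lambda,\mu)=\int_0^1\lambda^s\mu^{1-s}ds=(\lambda-\mu)/\log(\lambda/\mu)$ be the logarithmic mean. Our working definition of $M$, for arbitrary nonnegative arguments, is
$$M(\sigma,\tau)^2=\sup\Big\{\tfrac12L(\lambda,\mu)(x+y)^2:\ \lambda x^2+\mu y^2\le\sigma^2,\ \ \mu x^2+\lambda y^2\le\tau^2\Big\},\tag{2.2}$$
where $\lambda,\mu>0$ and $x,y\ge0$. Allowing real $x,y$ does not change the supremum. The function $M$ is symmetric, nondecreasing and homogeneous of degree one.

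Call a pair $\alpha,\beta\ge0$ *admissible* if $M(\sigma',\tau')\le\alpha\sigma'+\beta\tau'$ for all $\sigma',\tau'\ge0$. Define $\overline M(\sigma,\tau)$ as the infimum of $\alpha\sigma+\beta\tau$ over admissible pairs.

**Lemma 2.1.** *Let $\sigma\ge\tau>0$.*

*(a) We have $\tau\le M\le\overline M\le(\sigma+\tau)/2$, and (1.2) holds.*

*(b) There are $a,b\ge0$, depending only on $\sigma/\tau$, such that $M(\sigma',\tau')^2\le a\sigma'^2+b\tau'^2$ for all $\sigma',\tau'\ge 0$, with equality at $(\sigma,\tau)$. In particular, $a+b\ge1$.*

*(c) There is an absolute constant $\rho_*>1$ such that $\overline M=M$ if $\sigma=\tau$ or $\sigma/\tau\ge\rho_*$. If $1<\sigma/\tau<\rho_*$, then $(\sigma,\tau)=(\sigma_1,\tau_1)+(\sigma_2,\tau_2)$ with positive entries and $M(\sigma_1,\tau_1)+M(\sigma_2,\tau_2)>M(\sigma,\tau)$.*

The proof is in Appendix A.

### 2.2. Tools from matrix analysis and probability

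The first two facts are standard; see [Bha97].

**Fact 1.** Let $\delta>0$, $\eta(x)=x\log(x/\delta)-x+\delta\ge0$, and $\Phi(A)=\operatorname{tr}\eta(A)$. Let $A\succ0$ have eigenvalues $a_j$, and let $D$ be self-adjoint with entries $D_{jk}$ in an eigenbasis of $A$. Then
$$\frac{d^2}{dz^2}\Phi(A+zD)\Big|_{z=0}=I_A(D):=\sum_{j,k}\frac{|D_{jk}|^2}{L(a_j,a_k)}.$$
In particular, $\Phi$ is convex.

**Fact 2.** If $\begin{pmatrix}P&Z\\Z^*&Q\end{pmatrix}\succeq0$, then $Z=P^{1/2}Z_0Q^{1/2}$ for some $Z_0$ with $\|Z_0\|\le1$.

In the next two facts, $Y_i$ are self-adjoint martingale differences with $\|Y_i\|\le B$. We put $\Sigma=\sum_i\mathbb E_{i-1}Y_i^2$ and take $v>0$ and $0<\theta\le1/B$. With $\phi(x)=e^x-x-1$, we have simplified the cited bounds using $\phi(x)\le x^2$ on $[0,1]$.

**Fact 3** ([Min17, proof of Theorem 3.1]). If the $Y_i$ are independent and $\|\Sigma\|\le v$, then
$$\mathbb E\operatorname{tr}\phi\Big(\theta\sum_iY_i\Big)\le v^{-1}(\operatorname{tr}\Sigma)\,e^{\theta^2v}.$$

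**Fact 4** ([MR26, Theorem 7.1], with the supermartingale of [Tro11]). For $y>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge y,\ \|\Sigma\|\le v\Big)\le2\big(1+\theta^2\,\mathbb E\operatorname{tr}\Sigma\big)e^{\theta^2v-\theta y}.$$

We apply these facts only to $\widehat V-V$ and $\widehat W-W$. There $B=U^2$, and $\Sigma\preceq U^2V$ or $\Sigma\preceq U^2W$, respectively. We take $v=U^2\sigma^2$, so that $\mathbb E\operatorname{tr}\Sigma\le rv$.

## 3. Main results

**Theorem 3.1.** *Let $m>M(\sigma,\tau)$. There is a constant $C$, depending only on $\sigma/\tau$ and $m/\sigma$, with the following property. If the $X_i$ are independent, centered and satisfy (2.1), and if $\|V\|\le\sigma^2$ and $\|W\|\le\tau^2$, then for all $t\ge\sigma$,*
$$\mathbb P(\|S\|\ge t)\le\mathbb EN(S,t)\le Cr\exp\Big(-\frac{t^2/2}{m^2+CUt}\Big).$$

**Remark 1.** For $t<\sigma$, the bound on the probability is trivial once $C\ge e^{\sigma^2/(2\tau^2)}$. For a Rademacher series we have $\widehat V=V$ and $\widehat W=W$, and (3.1) below gives the explicit estimate
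$$\mathbb E\operatorname{tr}|S|^{2p}\le\operatorname{tr}V\,\prod_{l=1}^{p-1}\big(\sigma^2+\tau^2+2lM^2\big).$$

The proof follows the exchangeable pairs method of [MJC+14]. The new ingredient is an asymmetric form of the mean value trace inequality used there.

**Lemma 3.1.** *Let $a,b$ be as in Lemma 2.1(b), and let $p\ge2$ be an integer. Put $a_p=(p-1)a+\frac12$, $b_p=(p-1)b+\frac12$ and $h(A)=A|A|^{2p-2}$. For matrices $A,B$ of the same size and $\Delta=A-B$,*
$$\operatorname{Re}\langle\Delta,h(A)-h(B)\rangle\le a_p\operatorname{tr}\big[(|A|^{2p-2}+|B|^{2p-2})\Delta^*\Delta\big]+b_p\operatorname{tr}\big[(|A^*|^{2p-2}+|B^*|^{2p-2})\Delta\Delta^*\big].$$

*Proof.* Pad with zeros to make the matrices square. Take full singular value decompositions $A=\sum_js_ju_jv_j^*$ and $B=\sum_kt_ku_k'v_k'^*$, and put
$$\xi_{jk}=u_j^*\Delta v_k'=s_jv_j^*v_k'-t_ku_j^*u_k',\qquad\zeta_{jk}=v_j^*\Delta^*u_k'=s_ju_j^*u_k'-t_kv_j^*v_k'.$$
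Then $\xi_{jk}\pm\zeta_{jk}=(s_j\mp t_k)(v_j^*v_k'\pm u_j^*u_k')$. The same formulas hold for $h(A)-h(B)$, with the singular values raised to the power $2p-1$. Averaging the expansions of the inner product in the two pairs of bases gives
$$\operatorname{Re}\langle\Delta,h(A)-h(B)\rangle=\frac14\sum_{j,k}\Big[\frac{s_j^{2p-1}-t_k^{2p-1}}{s_j-t_k}|\xi_{jk}+\zeta_{jk}|^2+\frac{s_j^{2p-1}+t_k^{2p-1}}{s_j+t_k}|\xi_{jk}-\zeta_{jk}|^2\Big],$$
where both quotients are read as polynomials.

Fix $j,k$ and set $\lambda=t_k^{2p-2}$, $\mu=s_j^{2p-2}$, $x=|\xi_{jk}|$ and $y=|\zeta_{jk}|$. The second quotient is at most $\lambda+\mu$. The first equals $\sum_{l=0}^{2p-2}s_j^lt_k^{2p-2-l}$. By convexity in $l$, each interior term is at most the corresponding integral over $[l-\frac12,l+\frac12]$. Hence the first quotient is at most $\lambda+\mu+(2p-2)L(\lambda,\mu)$.

By (2.2) and Lemma 2.1(b), the pair $(j,k)$ therefore contributes at most
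$$\frac{p-1}2L(\lambda,\mu)(x+y)^2+\frac12(\lambda+\mu)(x^2+y^2)\le a_p(\lambda x^2+\mu y^2)+b_p(\mu x^2+\lambda y^2).$$
Summing over $j,k$ gives the stated traces. ∎

*Proof of Theorem 3.1.* Let $\mu_l=\mathbb E\operatorname{tr}|S|^{2l}$. Let $(X_i')$ be an independent copy of $(X_i)$, and put $\Delta_i=X_i-X_i'$. For $l\ge2$ and $h(A)=A|A|^{2l-2}$, exchangeability gives
$$\mu_l=\sum_i\mathbb E\langle\Delta_i,h(S)\rangle=\frac12\sum_i\mathbb E\operatorname{Re}\langle\Delta_i,h(S)-h(S-\Delta_i)\rangle.$$
Apply Lemma 3.1, use exchangeability again, and integrate out $X_i'$. This yields
$$\mu_l\le a_l\,\mathbb E\operatorname{tr}\big[|S|^{2l-2}(V+\widehat V)\big]+b_l\,\mathbb E\operatorname{tr}\big[|S^*|^{2l-2}(W+\widehat W)\big].\tag{3.1}$$

Let $E$ be the positive part of $\widehat V-V$ or of $\widehat W-W$. Use Fact 3 with $\theta=\min(\sqrt l/(U\sigma),U^{-2})$, together with $x_+^l/l!\le\phi(x)$. We get
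$$(\mathbb E\operatorname{tr}E^l)^{1/l}\le e\,(r\,l!)^{1/l}\big(U\sigma/\sqrt l+U^2\big).$$
Fix an integer $p\ge1$ and set $\Lambda=2M^2+e(a+b)(U\sigma\sqrt p+U^2p)$. Since $a_l+b_l\le l(a+b)$, Hölder's inequality turns (3.1) into
$$\mu_l\le(2\sigma^2+2lM^2)\mu_{l-1}+(\Lambda-2M^2)(r\,l!)^{1/l}\mu_l^{1-1/l},\qquad2\le l\le p.\tag{3.2}$$

We claim that $\mu_l\le r\pi_l$ for $l\le p$, where $\pi_l=\prod_{j=1}^l(2\sigma^2+j\Lambda)$. This is clear for $l=1$. Note that $(\pi_l/l!)^{1/l}\ge(2\sigma^2+l\Lambda)/l$. If the claim first failed at $l$, dividing (3.2) by $\mu_l$ would give the contradiction
$$1<\frac{2\sigma^2+2lM^2+l(\Lambda-2M^2)}{2\sigma^2+l\Lambda}=1.$$
Now $\pi_p\le p!\,\Lambda^p(ep)^{\sigma^2/M^2}$ and $p!\le ep\,(p/e)^p$. Hence, whenever $p\Lambda\le t^2$,
$$\mathbb EN(S,t)\le\mu_p/t^{2p}\le r\,(ep)^{1+\sigma^2/M^2}e^{-p}.\tag{3.3}$$

Choose $m_1\in(M,m)$, and then $C_1$ such that $\Lambda\le2m_1^2+4C_1^2U^2p$ for all $U$ and $p$. Let $x=\frac{t^2/2}{m_1^2+C_1Ut}$, so that $x\le t/(2C_1U)$. If $x\ge1$, then $p=\lfloor x\rfloor$ satisfies $p\Lambda\le t^2$, and (3.3) applies. If $x<1$, use $\mathbb EN(S,t)\le\mu_1/t^2\le r$. In both cases $\mathbb EN(S,t)\le C_2r\exp(-xm_1^2/m^2)$, which is a bound of the required form. ∎

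### 3.1. The inequality for sums of martingale differences

**Theorem 3.2.** *Let $m>\overline M(\sigma,\tau)$. There is a constant $C$, depending only on $\sigma/\tau$ and $m/\sigma$, such that (1.1) holds for all $t>0$ and all martingale differences satisfying (2.1).*

The proof tracks the conditional second moments of the top singular vectors of $S$. The left and right vectors each lose entropy of order $\log r$. Their joint entropy differs from the sum of the two by a bounded amount, so that difference can be used with a large coefficient. The next lemma exploits this.

Its proof uses the resolvent form of monotone metrics [LR99]. Treating the defect in monotonicity as a squared error is an idea from the stability theory of the data processing inequality [CV20].

**Lemma 3.2.** *Let $(\alpha_0,\beta_0)$ be admissible, $\alpha>\alpha_0$ and $\beta>\beta_0$. There is a constant $K$, independent of the dimensions, with the following property. Let*
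$$\omega=\begin{pmatrix}P&Z\\Z^*&Q\end{pmatrix}\succ0,\qquad\dot\omega=\begin{pmatrix}\dot P&\dot Z\\\dot Z^*&\dot Q\end{pmatrix}=\dot\omega^*.$$
*Then $J:=I_\omega(\dot\omega)-I_P(\dot P)-I_Q(\dot Q)\ge0$. Moreover, for every $A$ of the size of $Z$, with $\mathsf v=\operatorname{tr}(A^*AQ)$ and $\mathsf w=\operatorname{tr}(AA^*P)$,*
$$|\langle A,\dot Z\rangle|\le\alpha\sqrt{\mathsf v\,I_P(\dot P)}+\beta\sqrt{\mathsf w\,I_Q(\dot Q)}+K\sqrt{(\mathsf v+\mathsf w)J}.$$

*Proof. Step 1: a scalar splitting.* We construct a real function $\nu\in C_c(0,\infty)$ with $\int\nu=1$ such that $g(z)=\int\frac{\nu(s)}{1+sz}\,ds$ has the following property. For all $\lambda,\mu>0$, the numbers $g_1=g(\mu/\lambda)$ and $g_2=g(\lambda/\mu)$ satisfy
$$\frac{L(\lambda,\mu)}2\Big(\frac{g_1^2}\lambda+\frac{g_2^2}\mu\Big)\le\alpha^2,\qquad\frac{L(\lambda,\mu)}2\Big(\frac{(1-g_1)^2}\mu+\frac{(1-g_2)^2}\lambda\Big)\le\beta^2.\tag{3.4}$$
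By scaling and symmetry, it suffices to treat $\lambda=1$ and $\mu=z\in(0,1]$.

Admissibility implies that, for all real $x,y$,
$$\sqrt{L/2}\,(x+y)\le\alpha_0\sqrt{\lambda x^2+\mu y^2}+\beta_0\sqrt{\mu x^2+\lambda y^2}.$$
The right side is the support function of a sum of two filled ellipses, so this sum contains $\sqrt{L/2}\,(1,1)$. Equivalently, for each $z$ some pair $(g_1,g_2)$ satisfies (3.4) with $\alpha_0,\beta_0$ on the right.

Fix $\alpha'\in(\alpha_0,\alpha)$ and $\beta'\in(\beta_0,\beta)$. The pairs satisfying (3.4) strictly with $\alpha',\beta'$ form a nonempty convex set, and each such pair remains valid for nearby $z$. At $z=1$, the set contains a pair with $g_1=g_2$, by symmetry. For small $z$ it contains $(1,0)$, because $L(1,z)\to0$. A partition of unity now gives a continuous function $g_0$ on $(0,\infty)$ that satisfies (3.4) with $\alpha',\beta'$, equals $1$ near $0$, and vanishes near $\infty$.

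Substitute $y=1/(1+z)$. Then $g_0=y+y(1-y)k(y)$ with $k\in C[0,1]$, and
$$\frac1{1+sz}=y+y(1-y)k_s(y),\qquad k_s(y)=\frac{1-s}{1-(1-s)(1-y)}.$$
The functions $\int\nu(s)k_s\,ds$ with $\int\nu=0$ are dense in $C[0,1]$. Indeed, if a signed measure $\chi$ annihilates them, then $\int k_s\,d\chi$ is constant in $s$, and it vanishes at $s=1$. Expanding in powers of $1-s$ shows that all moments of $\chi$ vanish.

By translation, the functions with $\int\nu=1$ are dense too. So for any $\varepsilon>0$ we can achieve $|g(z)-g_0(z)|\le\varepsilon\min(z,1/z)$ for all $z>0$. Replacing $g_0$ by $g$ changes the square root of each left side of (3.4) by at most $\varepsilon$. This proves (3.4) when $\varepsilon$ is small.

*Step 2: projection onto block diagonal matrices.* For $s>0$, consider the inner product $\langle Y,Y'\rangle_s=\langle Y,Y'\omega+s\omega Y'\rangle$. Define $Y_s,F_s,G_s$ by
$$Y_s\omega+s\omega Y_s=\dot\omega,\qquad F_sP+sPF_s=\dot P,\qquad G_sQ+sQG_s=\dot Q,$$
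and put $B_s=F_s\oplus G_s$. Every block diagonal $Y$ satisfies $\langle Y,Y_s\rangle_s=\langle Y,\dot\omega\rangle=\langle Y,B_s\rangle_s$. Hence $B_s$ is an orthogonal projection of $Y_s$, and
$$e_s^2:=\|Y_s-B_s\|_s^2=\|Y_s\|_s^2-\|B_s\|_s^2.$$
Compute the last two norms in eigenbases of $\omega$, $P$ and $Q$. Since $\int_0^\infty\frac{ds}{(1+s)(\lambda+s\mu)}=1/L(\lambda,\mu)$, we obtain
$$J=\int_0^\infty\frac{e_s^2}{1+s}\,ds\ge0.$$

Pairing $Y_s-B_s$ with $\begin{pmatrix}0&A\\0&0\end{pmatrix}$ gives
$$|\langle A,\dot Z-F_sZ-sZG_s\rangle|\le\sqrt{\mathsf v+s\mathsf w}\;e_s.$$
Integrate against $\nu$, and write $F=\int\nu(s)F_s\,ds$ and $G=\int s\nu(s)G_s\,ds$. By the Cauchy–Schwarz inequality,
$$|\langle A,\dot Z-FZ-ZG\rangle|\le K\sqrt{(\mathsf v+\mathsf w)J},\qquad K^2=\int\nu(s)^2(1+s)^2ds.$$

*Step 3: the main terms.* Fact 2 gives
$$|\langle A,FZ\rangle|\le\sqrt{\mathsf v}\,\|FP^{1/2}\|_{\rm F},\qquad|\langle A,ZG\rangle|\le\sqrt{\mathsf w}\,\|Q^{1/2}G\|_{\rm F}.$$
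In eigenbases of $P$ and $Q$, with eigenvalues $p_j$ and $q_j$,
$$\|FP^{1/2}\|_{\rm F}^2=\sum_{j,k}|\dot P_{jk}|^2\frac{g(p_j/p_k)^2}{p_k},\qquad\|Q^{1/2}G\|_{\rm F}^2=\sum_{j,k}|\dot Q_{jk}|^2\frac{(1-g(q_j/q_k))^2}{q_j}.$$
Symmetrize in $j,k$. By (3.4), these sums are at most $\alpha^2I_P(\dot P)$ and $\beta^2I_Q(\dot Q)$. ∎

*Proof of Theorem 3.2.* Choose $\alpha,\beta$ as in Lemma 3.2, $\varepsilon\in(0,1)$ and $m_1$ such that
$$m_0:=\alpha\sigma+\beta\tau+(\alpha+\beta)\varepsilon\sigma<m_1<m.$$
Put $C_1=(2\alpha+2\beta+3K)/\varepsilon$ and $x=\frac{t^2/2}{m_1^2+C_1Ut}$. Then $m_1\sqrt{2x}+C_1Ux\le t$. It suffices to bound the probability in (1.1) by $C_2r\exp(-xm_1^2/m^2)$. This is trivial for bounded $x$, so assume that $x\ge1$ and $(m_1-m_0)\sqrt{2x}>6K\sigma$.

Let $y=2(U\sigma\sqrt x+U^2x)$. Let $\mathcal G$ be the part of the event in (1.1) on which $\widehat V\preceq V+yI$ and $\widehat W\preceq W+yI$. By Fact 4 with $\theta=\min(\sqrt x/(U\sigma),U^{-2})$, the remaining part has probability at most $4(1+rx)e^{-x}$. It remains to bound $\pi=\mathbb P(\mathcal G)$, which we may assume is positive.

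On $\mathcal G$, choose measurable unit vectors $u,v$ with $u^*Sv=\|S\|$. Off $\mathcal G$, set $u=v=0$. With $\delta=\varepsilon^2\pi/r$, define the bounded martingale
$$\omega_i=\begin{pmatrix}P_i&Z_i\\Z_i^*&Q_i\end{pmatrix}=\delta I+\mathbb E_i\begin{pmatrix}uu^*&uv^*\\vu^*&vv^*\end{pmatrix}.$$
We apply Lemma 3.2 with $A=X_i$, $\dot\omega=\omega_i-\omega_{i-1}$ and $\omega=\omega_{i-1}+z\dot\omega$, where $z\in[0,1]$. For a quantity $f$ depending on these data, write
$$[f]=\sum_i\mathbb E\int_0^12(1-z)f\,dz.$$
Orthogonality of martingale differences gives $[\langle A,\dot Z\rangle]=\mathbb E\langle S,uv^*\rangle\ge\pi t$.

Next, put $\Delta=\varepsilon\sigma+U\sqrt x/\varepsilon$. Since $\int_0^12(1-z)z\,dz=\frac13$,
$$[\mathsf v]=\mathbb E\operatorname{tr}\big[(\tfrac23V+\tfrac13\widehat V)Q_n\big]\le\pi(\sigma^2+y/3)+\delta r\sigma^2\le\pi(\sigma+\Delta)^2.$$
Likewise, $[\mathsf w]\le\pi(\tau+\Delta)^2$. The weights $\frac23$ and $\frac13$ are those of Delyon's scalar inequality [Del09].

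By Fact 1 and Taylor's formula, whose linear terms have mean zero,
$$[I_P(\dot P)]=2\big(\mathbb E\Phi(P_n)-\Phi(P_0)\big)\le2\pi\,\eta(\delta+1)\le2\pi\log(1+1/\delta).$$
The same bound holds for $[I_Q(\dot Q)]$.

The matrix $P_0\oplus Q_0$ is the average of $\omega_0$ and its conjugate by $I\oplus(-I)$. By convexity, $\Phi(\omega_0)\ge\Phi(P_0)+\Phi(Q_0)$. Taylor's formula therefore also gives
$$[J]\le2\pi\big(\eta(\delta+2)-2\eta(\delta+1)\big)=2\pi\int_0^1\!\!\int_0^1\frac{dz\,dz'}{\delta+z+z'}\le4\pi\log2.$$

Combining these estimates with Lemma 3.2 and the Cauchy–Schwarz inequality, we find
$$t\le\sqrt{2\log(1+1/\delta)}\,\big(\alpha(\sigma+\Delta)+\beta(\tau+\Delta)\big)+3K(\sigma+\Delta).$$
If $\log(1+1/\delta)\le x$, the right side is at most $m_0\sqrt{2x}+6K\sigma+C_1Ux<t$, which is impossible. Hence $\delta<1/(e^x-1)$. The probability in (1.1) is thus at most
$$\frac r{\varepsilon^2(e^x-1)}+4(1+rx)e^{-x}\le C_2r\exp(-xm_1^2/m^2).\qquad∎$$

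The corresponding improvement of [Min17, Corollary 3.2] follows by integration.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.1, or those of Theorem 3.2 with $\|V\|\le\sigma^2$ and $\|W\|\le\tau^2$ almost surely. With the corresponding $m$ and $C\ge1$,*
$$\mathbb E\|S\|\le\sigma+m\sqrt{2\log(eCr)}+2CU\log(eCr).$$

*Proof.* The function $f(x)=\sigma+m\sqrt{2x}+2CUx$ is concave, and $\mathbb P(\|S\|\ge f(x))\le Cre^{-x}$. So $\|S\|$ is stochastically dominated by $f(\log(Cr)+\xi)$, where $\xi$ is standard exponential. Apply Jensen's inequality. ∎

## 4. Examples: lower bounds for the variance parameter

**Theorem 4.1.** *Let $\sigma\ge\tau>0$. In both parts below, the matrices are real and $d\times d$, and $\|V\|\le\sigma^2$ and $\|W\|\le\tau^2$ hold surely.*

*(a) Let $0<m<M(\sigma,\tau)$. For all large $t$ and every $U>0$, there is a Rademacher series with $\|X_i\|\le U$ and $N(S,t)\ge d\,e^{-t^2/(2m^2)}$ surely.*

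*(b) There is a number $M_0\ge M(\sigma,\tau)$, with strict inequality when $1<\sigma/\tau<\rho_*$, such that the following holds. For all $0<m<M_0$ and $\varepsilon>0$, there are martingales with $d$ arbitrarily large such that, surely,*
$$\|X_i\|\le\frac{\varepsilon}{\sqrt{\log d}}\qquad\text{and}\qquad\|S\|\ge m\sqrt{2\log d}.$$

Since $r=d$ is allowed in (2.1), part (a) shows that Theorem 3.1 fails for every $m<M$. Part (b) gives the following.

**Corollary 4.1.** *Let $M_{\rm mart}$ be the infimum of those $m>0$ for which (1.1) holds, with some constant $C$, for all $t>0$ and all martingales satisfying (2.1). Then $M\le M_{\rm mart}\le\overline M$. Moreover, $M_{\rm mart}=M$ if and only if $\sigma=\tau$ or $\sigma/\tau\ge\rho_*$.*

*Proof.* Suppose that (1.1) holds with a parameter $m'<M_0$, and pick $m\in(m',M_0)$. Apply it to the martingales of Theorem 4.1(b), with $r=d$ and $t=m\sqrt{2\log d}$. We get
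$$1\le C\,d^{\,1-m^2/(m'^2+\sqrt2\,Cm\varepsilon)},$$
which is false for small $\varepsilon$ and large $d$. So $M_{\rm mart}\ge M_0$. The rest follows from Theorem 3.2 and Lemma 2.1(c). ∎

The building block lives on a band of levels of the Boolean cube. Its analysis uses the classical commutation relation for the up and down operators [Sta13]. For related eigenvalue computations on Hamming balls, see [BLL18].

**Lemma 4.1.** *Let $\sigma,\tau>0$ and $0<m<M(\sigma,\tau)$. For all large $\ell$ and every $U>0$, there are real square matrices $A_1,\dots,A_n$, of some size $D$, with*
$$\|A_i\|\le U,\qquad\sum_iA_i^*A_i\preceq\sigma^2I,\qquad\sum_iA_iA_i^*\preceq\tau^2I.$$
*For every choice of signs $\epsilon_i$, there is a subspace of dimension at least $e^{-\ell}D$ on which*
$$\Big\langle f,\sum_i\epsilon_iA_if\Big\rangle\ge m\sqrt{2\ell}\,\|f\|^2.$$

*Proof.* Choose $\lambda,\mu,x,y$ that satisfy the constraints in (2.2) strictly, with $L(\lambda,\mu)(x+y)^2>2m^2$. By symmetry, continuity and scaling, assume $\lambda>\mu$ and $\lambda+\mu=1$. Let $k$ be the largest integer with
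$$(1-\mu/\lambda)^2(\mu/\lambda)^{k^2}\ge e^{-\ell}.$$
Since $k^2\sim\ell/\log(\lambda/\mu)$, for large $\ell$ we have
$$(k-2)(x+y)\sqrt{\lambda-\mu}\ge m\sqrt{2\ell}.\tag{4.1}$$

Fix such an $\ell$, take $n$ large, and let $j=\lfloor\mu n\rfloor$. Consider the space with orthonormal basis $e_T$, indexed by the sets $T\subset\{1,\dots,n\}$ with $j\le|T|\le j+k^2$. Let $R_ie_T=e_{T\cup\{i\}}$ if $i\notin T$ and $|T|<j+k^2$, and let $R_ie_T=0$ otherwise. Define
$$A_i=(xR_i+yR_i^*)/\sqrt n.$$
We have $R_i^2=0$, $\sum_iR_i^*R_i\preceq(n-j)I$ and $\sum_iR_iR_i^*\preceq(j+k^2)I$. These give the three bounds on the $A_i$ for large $n$.

Conjugation by the diagonal matrix with entries $\prod_{i\in T}\epsilon_i$ turns $A_i$ into $\epsilon_iA_i$. We may therefore assume that all signs are $+1$.

Let $\partial^*$ and $\partial$ be the up and down operators on the full cube. On level $l$ they satisfy $\partial\partial^*-\partial^*\partial=(n-2l)I$. The vectors $f_0$ on level $j$ with $\partial f_0=0$ form a space of dimension at least $\binom nj-\binom n{j-1}$. For such a vector and $1\le l\le k^2$, define
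$$f_l=\partial^*f_{l-1}/c_l,\qquad c_l^2=l(n-2j-l+1).$$
By induction, the commutation relation gives $\partial f_l=c_lf_{l-1}$, and hence $\|f_l\|=\|f_0\|$.

The vector $f=\sum_{l=k^2-k+1}^{k^2}f_l$ depends linearly and injectively on $f_0$. For $f_0\ne0$ and large $n$,
$$\frac{\langle f,\sum_iA_if\rangle}{\|f\|^2}=\frac{x+y}{k\sqrt n}\sum_{l=k^2-k+2}^{k^2}c_l\ge(k-2)(x+y)\sqrt{\lambda-\mu}.$$
By (4.1), this is at least $m\sqrt{2\ell}$. Finally, as $n\to\infty$,
$$\frac{\binom nj-\binom n{j-1}}D\longrightarrow\frac{1-\mu/\lambda}{\sum_{l=0}^{k^2}(\lambda/\mu)^l}>(1-\mu/\lambda)^2(\mu/\lambda)^{k^2}\ge e^{-\ell}.\qquad∎$$

*Proof of Theorem 4.1.* Part (a) is Lemma 4.1 with $\ell=t^2/(2m^2)$.

For part (b), the obstacle is that $D$ is far larger than $e^\ell$. A martingale can reuse the block on a shrinking subspace, and so it pays for $D$ only once.

*Step 1: iteration.* Take a block from Lemma 4.1 with $e^\ell$ an integer. Let $d'$ be a multiple of $D$, let $H\ge1$ be an integer, and put $d=d'e^{H\ell}$. Start with $E_0=\mathbb R^d$.

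In round $k=1,\dots,H$, we are given a subspace $E_{k-1}$ of dimension $d'e^{(H-k+1)\ell}$. Identify it isometrically with $\mathbb R^D\otimes\mathbb R^{\dim E_{k-1}/D}$. Add the increments $\epsilon_iA_i\otimes I$ one at a time, with fresh signs, extended by zero on $E_{k-1}^\perp$. Then choose $E_k\subset E_{k-1}$, of dimension $d'e^{(H-k)\ell}$, on which their sum has quadratic form at least $m\sqrt{2\ell}\,\|f\|^2$.

The result is a martingale $Y$ with increments bounded by $U$ and conditional variances bounded by $H\sigma^2$ and $H\tau^2$. It satisfies
$$\langle f,Yf\rangle\ge Hm\sqrt{2\ell}\,\|f\|^2\quad\text{for }f\in E_H,\qquad\dim E_H=d'.\tag{4.2}$$

Take $d'=D$ and $S=Y/\sqrt H$. Then $\|S\|\ge m\sqrt{2H\ell}$ and $\log d=H\ell+\log D$, and the increments are at most $U/\sqrt H$. Fix $\ell$, then take $U<\varepsilon/\sqrt\ell$, and finally let $H\to\infty$. Since $m<M$ was arbitrary, this proves the assertion of (b) with $M_0=M$.

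*Step 2: a strict gain.* Let $1<\sigma/\tau<\rho_*$, and take the decomposition from Lemma 2.1(c). For $c=1,2$, put
$$M_c=M(\sigma_c,\tau_c),\qquad p_c=\sigma_c/\sigma,\qquad q_c=\tau_c/\tau.$$
Thus $p_1+p_2=q_1+q_2=1$. For small $\theta>0$, let $\kappa$ be the largest number in $(0,1]$ such that
$$\kappa^2(1-\theta)\sum_c\frac{q_c}{1-\theta p_c/q_c}\le1,\qquad\kappa^2(1-\theta)\sum_c\frac{p_c}{1-\theta q_c/p_c}\le1.\tag{4.3}$$
Both sums equal $1+\theta+O(\theta^2)$, so $\kappa=1-O(\theta^2)$. Since $M_1+M_2>M$, we can fix a small rational $\theta$ for which all denominators in (4.3) are positive and
$$M_0:=\theta(M_1+M_2)+\kappa(1-\theta)M>M.$$

Take blocks for $(\sigma,\tau)$, $(\sigma_1,\tau_1)$ and $(\sigma_2,\tau_2)$, with parameters $m_0<M$, $m_1<M_1$ and $m_2<M_2$, and with common $\ell$ and $U$. After tensoring with identities, they have a common size $D$. Let $H$ and $\theta H$ be integers, and put $d_0=De^{H\ell}$ and $d'=De^{(1-\theta)H\ell}$.

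First run Step 1 on $\mathbb R^{d_0}$ for $\theta H$ rounds with each of the blocks $c=1,2$. This gives martingales $Y_1,Y_2$ and isometries $O_c:\mathbb R^{d'}\to\mathbb R^{d_0}$ onto their final subspaces. Form the isometries
$$O_p=\begin{pmatrix}\sqrt{p_1}\,O_1\\\sqrt{p_2}\,O_2\end{pmatrix},\qquad O_q=\begin{pmatrix}\sqrt{q_1}\,O_1\\\sqrt{q_2}\,O_2\end{pmatrix}.$$
Next run Step 1 on $\mathbb R^{d'}$ for $(1-\theta)H$ rounds with the block for $(\sigma,\tau)$, obtaining $Y_0$. Set
$$S=\frac1{\sqrt H}\Big[\Big(\frac{Y_1}{\sqrt{p_1q_1}}\oplus\frac{Y_2}{\sqrt{p_2q_2}}\Big)+\kappa\,O_pY_0O_q^*\Big].$$
This is a martingale of size $d=2d_0$, because $O_p$ and $O_q$ are known before $Y_0$ starts.

With $B=\frac{p_1}{q_1}I\oplus\frac{p_2}{q_2}I$, its first conditional variance satisfies
$$V\preceq\sigma^2\big(\theta B+\kappa^2(1-\theta)O_qO_q^*\big).$$
The matrix in parentheses is at most $I$ exactly when $\kappa^2(1-\theta)\,O_q^*(I-\theta B)^{-1}O_q\preceq I$. This is the first condition in (4.3). In the same way, the second condition gives $W\preceq\tau^2I$.

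Let $f$ be a unit vector in the final subspace of $Y_0$. By (4.2),
$$\begin{aligned}\|S\|\ge\langle O_pf,SO_qf\rangle&=\frac1{\sqrt H}\Big[\sum_c\langle O_cf,Y_cO_cf\rangle+\kappa\langle f,Y_0f\rangle\Big]\\&\ge\big(\theta(m_1+m_2)+\kappa(1-\theta)m_0\big)\sqrt{2H\ell}.\end{aligned}$$
The coefficient can be made arbitrarily close to $M_0$. Also $\log d=H\ell+\log(2D)$, and the increments are at most $U/\sqrt{H\min_cp_cq_c}$. Choosing $U$ small and then $H$ large completes the proof. ∎

## Appendix A. Proof of Lemma 2.1

*Parts (a) and (b).* Taking $\lambda=\mu$ and $x=y$ in (2.2) gives $M\ge\tau$. In general, we may assume $\lambda=e^w$ and $\mu=e^{-w}$ with $w\ge0$, so that $L=\sinh w/w$. By the triangle inequality in $\mathbb R^2$, feasible $x,y$ satisfy
$$\sigma+\tau\ge2\cosh(w/2)\sqrt{x^2+y^2}\ge\sqrt{2L}\,(x+y),$$
where the last step uses $\tanh(w/2)\le w/2$. Hence $(\frac12,\frac12)$ is admissible. This proves the inequalities in (a), and all claims when $\sigma=\tau$.

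The objective in (2.2) equals $1$ when $(x,y)=\pm(1+c,1-c)/\sqrt{2L}$ with $c\in\mathbb R$. For $w>0$ and $q=cw$, the two constrained quantities are then
$$(w+q^2/w)\coth w\pm2q.$$
For $w=0$, both equal $1+c^2$. Define the even function $\Gamma(q)=\inf_{w>0}(w+q^2/w)\coth w$. It satisfies $\Gamma(0)=1$.

Write $u=2w$, $s=\sinh u$ and $h=\cosh u$. For $q>0$, the derivative in $w$ of the expression defining $\Gamma$ has the sign of $q(u)-q$, where
$$q(u)=\frac u2\sqrt{\frac{s-u}{s+u}}.$$
This function increases from $0$ to $\infty$, so the minimizer is unique. At $q=q(u)$ we find
$$\Gamma=\frac{u(h+1)}{s+u},\qquad\zeta:=\frac{2q}\Gamma=\frac{\sqrt{s^2-u^2}}{h+1},\qquad\kappa:=\frac12\frac{d\Gamma}{dq}=\sqrt{\frac{(s-u)(h+1)}{(s+u)(h-1)}}.$$
Here $1-\kappa^2=\frac{2(uh-s)}{(s+u)(h-1)}>0$. Differentiation in $u$ gives
$$\frac{2\kappa'}{1-\kappa^2}=\frac{uhs-2s^2+u^2}{\sqrt{s^2-u^2}\,(uh-s)},\qquad\frac{\zeta'}{1-\zeta^2}=\frac{(s-u)(h+1)+su^2}{\sqrt{s^2-u^2}\,(2h+2+u^2)}.\tag{A.1}$$
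Since $uhs-2s^2+u^2=\sum_{n\ge3}\frac{(n-2)4^n}{2(2n)!}u^{2n}>0$, the function $\kappa$ is increasing. Thus $\Gamma$ is convex and $2$-Lipschitz on $\mathbb R$.

It follows that $M(\sigma,\tau)\ge1$ if and only if
$$\frac{\sigma^2+\tau^2}2\ge\Gamma\Big(\frac{\sigma^2-\tau^2}4\Big).$$
For $\sigma\ge\tau$, the level set $M=1$ is the curve $\sigma^2=\Gamma+2q$, $\tau^2=\Gamma-2q$, $q\ge0$. Along it, $\sigma$ increases from $1$ to $\infty$, while $\tau$ is positive and strictly decreasing. This gives (1.2).

In the variables $(\sigma^2,\tau^2)$, the region $M\ge1$ is convex, with inward normal $(1-\kappa,1+\kappa)$ along this curve. Its supporting lines give (b).

*Part (c).* Write the curve as $\tau=\gamma(\sigma)$ for $\sigma\ge1$. Then
$$-\frac{d\gamma}{d\sigma}=\frac{1-\kappa}{1+\kappa}\sqrt{\frac{1+\zeta}{1-\zeta}}.$$
By (A.1), the derivative in $u$ of the logarithm of this expression is
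$$-\frac{(s+u)\,\Psi(u)}{\sqrt{s^2-u^2}\,(2h+2+u^2)(uh-s)},$$
where
$$\Psi(u)=u(s^2-su+u^2)-3(h+1)(s-u)=\sum_{n\ge2}\frac{(n-\frac52)4^n-4n(n-1)}{(2n+1)!}\,u^{2n+1}.$$
The coefficient with $n=2$ is negative, and all later ones are positive. So $\Psi(u)/u^5$ is increasing and changes sign exactly once. Consequently, $\gamma$ is first strictly concave and then strictly convex.

The quotient $(1-\gamma(\sigma))/(\sigma-1)$ increases on the concave part and tends to $0$ at infinity. It therefore attains its maximum at a point $\sigma_*$ of the convex part, where the chord from $(1,1)$ is tangent to the graph. Strict convexity makes $\sigma_*$ unique. Set
$$\rho_*=\sigma_*/\gamma(\sigma_*).$$
Numerically, tangency occurs at $u\approx4.09$, which gives $\rho_*\approx6.8$. No proof depends on these values.

The function equal to this chord on $[1,\sigma_*]$ and to $\gamma$ afterwards is a convex minorant of $\gamma$. Its slopes lie in $[-1,0)$, because $\sigma+\gamma(\sigma)\ge2$ by (a). Hence the tangent at any $\sigma\ge\sigma_*$ has the form $\alpha\sigma'+\beta\tau'=1$ with $0<\alpha\le\beta$, and it lies below the whole graph. Thus $M(\sigma',\tau')\le\alpha\sigma'+\beta\tau'$ for $\sigma'\ge\tau'$. By symmetry and $\alpha\le\beta$, the same holds for $\sigma'<\tau'$. So $(\alpha,\beta)$ is admissible, and $\overline M=M$ whenever $\sigma/\tau\ge\rho_*$.

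Finally, let $1<\sigma/\tau<\rho_*$. After scaling,
$$(\sigma,\tau)=z\,(1,1)+(1-z)\,(\sigma_*,\gamma(\sigma_*))$$
for some $z\in(0,1)$. This point lies strictly below the graph, so $M(\sigma,\tau)<1$. The values of $M$ at the two summands are $z$ and $1-z$, which add up to $1$. ∎
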